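# The Price of the Offset: Tight Convergence and Tracking Rates for Consensus-Based Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to constant factors, how fast the consensus-based linear support vector machine of Forero, Cano and Giannakis can learn the centralized weight vector. The network is any fixed connected graph, the iterations start at zero, and the features and the total loss weight are bounded. Constants may depend on the graph and on these bounds, but not on the dimension or the number of examples.

With the best constant penalty parameter, the worst-case error of iterate $t$ is $\Theta(t^{-2/3})$. If examples of total weight $\delta$ are inserted or deleted per iteration, the worst-case tracking error with the best constant penalty is $\Theta(\delta^{2/5})$. Both exponents come from the unregularized offset of the classifier.

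A penalty that is first held fixed and then raised linearly improves the rates to $O(1/t)$ for a known horizon and, with restarts, to $O(\sqrt\delta)$ for a known drift. Messages keep their size. These two rates are optimal among penalty schedules bounded below by one.

**Keywords:** support vector machine, alternating direction method of multipliers, lower bounds, last-iterate convergence, online tracking

## 1. Introduction

Nodes that cannot pool their examples can still train a support vector machine (SVM) by exchanging classifier parameters with their neighbors. The MoM-DSVM algorithm of Forero et al. (2010) does so through the alternating direction method of multipliers (ADMM). It converges for every penalty $\eta>0$, and its message size does not depend on the training sets. Its total cost, however, depends on the number of iterations, which that paper does not bound. The same paper proposes an online variant, leaves open its accuracy for a given rate of change of the data, and suggests letting $\eta$ vary with time.

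For *batch training*, general ADMM theory gives a partial answer. Convergence is linear for piecewise linear-quadratic costs (Yang and Han, 2016), but the factor depends on the data. The $O(1/t)$ ergodic bounds of He and Yuan (2012) and Makhdoumi and Ozdaglar (2017) correspond to an error of order $t^{-1/2}$ in the averaged weight vector. For strongly convex costs, Davis and Yin (2017) obtain distance $o(t^{-1/2})$ at the best iterate and $o(t^{-1/4})$ at the last one. Their sharper last-iterate bounds, and those of Zamani et al. (2022), need a penalty that is small relative to the strong convexity modulus.

For the SVM that modulus is zero, because the offset is not regularized. This difficulty is familiar from centralized solvers (Shalev-Shwartz et al., 2011), and it also blocks the acceleration of Chambolle and Pock (2011). Under partial strong convexity, the bound of Valkonen and Pock (2017) on the squared distance retains an $O(1/t)$ term.

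For *online training*, the tracking bounds of Ling and Ribeiro (2014) assume smooth, strongly convex costs. Those of Bastianello et al. (2023) involve a metric subregularity constant and the motion of the solution. These quantities are not controlled by the rate at which SVM examples change. For instance, a single new example can move the optimal offset by a constant.

The present paper uses a property specific to the SVM: when the offset moves more than the weights do, all signed multipliers move in the same direction. Under the assumptions of Section 2, this gives the following results on the weight vector.

- **Tight batch rate.** For constant $\eta\ge1$, the worst-case last-iterate error is of order $\min\{1,\eta/t+(\eta t)^{-1/2}\}$. Thus $\eta=t^{1/3}$ gives $t^{-2/3}$, and no constant $\eta>0$ gives a better order.

- **Tight tracking rate.** For constant $\eta\ge1$ and drift $\delta$, the worst-case error at large times is of order $\min\{1,\sqrt{\delta\eta}+(\delta/\eta)^{1/3}\}$. The best order over all constant $\eta>0$ is $\delta^{2/5}$. This answers the question left open by Forero et al. (2010, Section 3.1).

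- **A faster schedule.** Holding the penalty and then raising it gives $O(1/t)$ and $O(\sqrt\delta)$ when $t$ or $\delta$ is known.

- **Limits of scheduling.** No schedule with $\eta_t\ge1$ improves these two rates. No single nondecreasing schedule attains $o(t^{-2/3})$. The linear growth $\eta_t=t$, of the kind used for strongly convex problems, has error $\Omega(1/\log t)$.

All lower bounds hold on every connected graph with at least two nodes, and they use scalar features.

Section 2 states the problem. Sections 3 and 4 treat constant and time-varying penalties, Section 5 constructs the hard training sets, and Section 6 concludes. Proofs are in the appendices.

The notation is as follows. The norm $\|\cdot\|$ is Euclidean, $(x)_+:=\max\{x,0\}$, and $\Delta v(t):=v(t)-v(t-1)$. The letters $c,K$ denote positive constants that depend only on the graph and on the number $\kappa$ defined below. We write $X\lesssim Y$ for $X\le KY$, and $X\asymp Y$ when $X\lesssim Y\lesssim X$.

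## 2. Preliminaries and Problem Statement

Fix a connected graph with $J\ge2$ nodes and degrees $d_j$, and put $d:=\sum_jd_j$. With $D$ and $A$ the degree and adjacency matrices, let $L:=D-A$ and $Q:=D+A$. These matrices act blockwise on vectors stacked over the nodes.

At iteration $t\ge1$, node $j$ holds a possibly empty multiset $\mathcal S_j(t)$ of examples $(x_n,y_n)\in\mathbb R^p\times\{\pm1\}$. The centralized SVM is

$$\min_{w,b}\ \tfrac12\|w\|^2+C\sum_n\big(1-y_n(w^\top x_n+b)\big)_+ .\tag{1}$$

Its weight vector $w^*(t)$ is unique. The *weight* of a collection of examples is $C$ times their number. We assume:

- **(A1)** Every $\|x_n\|\le1$, and the total weight never exceeds a fixed $\kappa>0$.
- **(A2)** The examples inserted or deleted between consecutive iterations have weight at most $\delta\in[0,1]$.

For example, an average loss over at most $N$ examples has $C=\kappa/N$, and one change per iteration gives $\delta=\kappa/N$. Batch training is the case $\delta=0$.

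Stack the local classifiers $v_j=(w_j,b_j)$ into $v$. For an example at node $j$, let $s_n(v):=w_j^\top x_n+b_j$ be its score, and define

$$f_t(v):=\tfrac12\sum_j\|w_j\|^2+JC\sum_n\big(1-y_ns_n(v)\big)_+ .$$

Let $a$ be twice the consensus multiplier of Forero et al. (2010). Their iterations (13)–(14), run on the current data with penalty $\eta_t$, have the following form (compare Shi et al., 2014):

$$g(t)+a(t)+\eta_tQ\,\Delta v(t)=0,\qquad \Delta a(t)=\eta_tLv(t),\tag{2}$$

where $g(t)\in\partial f_t(v(t))$. We start from $v(0)=a(0)=0$. Each step solves a strongly convex problem, so the iterates are unique. The blocks of $a(t)$ sum to zero.

The subgradients of $f_t$ have blocks

$$g_j=(w_j,0)-\sum_{n\in\mathcal S_j(t)}\mu_n(x_n,1).\tag{3}$$

Here $y_n\mu_n$ equals $JC$ if $y_ns_n<1$, equals $0$ if $y_ns_n>1$, and lies anywhere in $[0,JC]$ otherwise. Call such a vector $\mu$ *admissible* at $v$.

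Write $[w,b]$ for the consensus vector equal to $(w,b)$ at every node. Let $\bar v:=d^{-1}\sum_jd_jv_j$ and $\tilde v:=v-[\bar v]$. Summing (2) over the nodes gives

$$2d\eta_t\,\Delta\bar b(t)=\mathbf 1^\top\mu(t),\qquad 2d\eta_t\,\Delta\bar w(t)+\sum_jw_j(t)=\sum_n\mu_n(t)x_n.\tag{4}$$

Given a schedule $(\eta_t)$, the goal is to determine

$$E(t,\delta):=\sup\ \max_j\|w_j(t)-w^*(t)\| ,$$

where the supremum is over $p$, $C$ and all data sequences satisfying (A1)–(A2).

**Remark 1** The error is measured in $w$ because the offset iterate has no uniform rate; let $C\to0$ in Test Case 1 below. An accurate offset can be recovered from an accurate $w$. Suppose both labels occur and $N_+$ examples are positive. The best offsets for $w$ are those between the $N_+$-th and $(N_++1)$-th smallest of the numbers $y_n-w^\top x_n$. Each is therefore within $\|w-w^*\|$ of an optimal offset.

## 3. Distributed Training with a Constant Penalty

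Define the seminorm $\rho(v):=\max_j(\|w_j\|+|b_j-\bar b|)$, so that $|s_n(v)-\bar b|\le\rho(v)$ for every example. The next lemma substitutes for strong convexity in the offset.

**Lemma 1** *Let $\mu,\mu'$ be admissible at $v,v'$ for two data sets that differ in weight at most $\zeta$. Set the multipliers of absent examples to zero. If $\bar b-\bar b'>\rho(v-v')$, then*

$$\|\mu-\mu'\|_1\le\mathbf 1^\top\mu'-\mathbf 1^\top\mu+2J\zeta .$$

**Proof** See Appendix B. ■

Define the residual by $r(0):=0$ and

$$r(t)^2:=\eta_t^2\big(\langle\Delta v(t),Q\Delta v(t)\rangle+\langle v(t),Lv(t)\rangle\big).$$

**Lemma 2** *(a) Let $\eta_t>0$ be nondecreasing. If a sequence $w(t)$ and its multiplier start at zero and obey (2) with input $g(t)=w(t)+h(t)$, then $\|w(t)\|\lesssim\max_{\tau\le t}\|h(\tau)\|$.*

*(b) For constant $\eta\ge1$, the SVM iterates satisfy $\|v(t)\|+\|a(t)\|+r(t)\lesssim1$.*

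**Proof** See Appendix B. ■

The standard ADMM inequalities control the motion of the weights and of the disagreement between nodes. Lemma 1 and a maximal inequality extend this control to the offset.

**Lemma 3** *Let $\eta\ge1$ be constant, $1\le t_0\le t$, and $\zeta\ge\delta(t-t_0)$. For a consensus vector $u$, put*

$$\hat r:=\max_{t_0-1\le\tau\le t}r(\tau),\qquad \hat M:=\max_{t_0\le\tau\le t}\|v(\tau)-u\|.$$

*Then $\eta\sum_{\tau=t_0}^t\|\Delta v(\tau)\|^2\lesssim(\hat r+\zeta)(\hat r+\hat M)$.*

**Proof** See Appendix C. ■

Consequently the Lagrangian is almost monotone along the iterates, which yields a bound at every iteration.

**Proposition 1** *Under (A1)–(A2), for constant $\eta\ge1$ and all $t\ge1$,*

$$E(t,\delta)\lesssim\min\Big\{1,\ \frac\eta t+\frac1{\sqrt{\eta t}}+\sqrt{\delta\eta}+\Big(\frac\delta\eta\Big)^{1/3}\Big\}.$$

**Proof** See Appendix D. ■

The next two theorems show that each of the four terms is necessary.

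**Theorem 1** *For every constant $\eta>0$ and every $t\ge1$,*

$$E(t,0)\gtrsim\min\Big\{1,\frac\eta t+\frac1{\sqrt{\eta t}}\Big\}.$$

*The reverse inequality holds when $\eta\ge1$. Hence $\inf_{\eta>0}E(t,0)\asymp t^{-2/3}$, and $\eta=t^{1/3}$ attains this order.*

**Proof** See Appendix H. ■

**Remark 2** The offset causes the exponent $2/3$. If $\frac12b_j^2$ is added to every local cost, the batch error for the modified problem is $\lesssim e^{-ct/\eta}+1/\eta$ for $\eta\ge1$ (Appendix H). A constant penalty then achieves $O(t^{-1}\log t)$.

### 3.1 Online Training

When the data change, a large penalty makes the offset lag, and a small one makes the multipliers lag.

**Theorem 2** *Let $\delta\in(0,1]$ and let $\eta>0$ be constant. For all sufficiently large $t$,*

$$E(t,\delta)\gtrsim\min\big\{1,\sqrt{\delta\eta}+(\delta/\eta)^{1/3}\big\}.$$

*The reverse inequality holds, for all sufficiently large $t$, when $\eta\ge1$. Hence*

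$$\inf_{\eta>0}\ \limsup_{t\to\infty}E(t,\delta)\asymp\delta^{2/5},$$

*and $\eta=\delta^{-1/5}$ attains this order.*

**Proof** See Appendix H. ■

No assumption is made on the motion of the optimal offset or of the optimal multipliers.

## 4. Distributed Training with a Time-Varying Penalty

The two sources of delay can be handled one after the other. A small penalty first lets the offset travel, and a growing penalty then speeds up the multipliers.

**Algorithm 1** Hold-and-ramp MoM-DSVM

**Require:** an integer $T\ge1$ and a slope $\nu\in(0,1]$.

1. Set $v=a=0$.
2. For $\tau=1,\dots,T$, perform (2) with $\eta_\tau=1$.
3. For $\tau=T+1,\dots,2T$, perform (2) with $\eta_\tau=1+\nu(\tau-T)$.
4. Report $w_j(2T)$ at node $j$. In online operation, return to Step 1 and keep this report until the next run ends.

**Theorem 3** *There is a slope $\nu>0$, depending only on the graph and $\kappa$, with the following property. Under (A1)–(A2), at every time $t\ge2T$, each report of Algorithm 1 is within $K(1/T+\delta T)$ of $w^*(t)$. In particular, the batch error is $O(1/T)$ after $2T$ iterations. For $\delta>0$, the choice $T=\lceil\delta^{-1/2}\rceil$ gives tracking error $O(\sqrt\delta)$.*

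**Proof** See Appendix E. ■

The next result limits what other schedules can achieve.

**Theorem 4**

*(a) Every positive schedule has $E(t,0)\gtrsim\min\{1,(\sum_{\tau\le t}1/\eta_\tau)^{-1}\}$.*

*(b) Every schedule that is nondecreasing, or bounded below by one, has $E(t,0)\gtrsim1/t$.*

*(c) Every infinite nondecreasing schedule has $\limsup_{t\to\infty}t^{2/3}E(t,0)\gtrsim1$.*

*(d) Every schedule bounded below by one has $E(t,\delta)\gtrsim\sqrt\delta$ for all sufficiently large $t$. This remains true if restarts from zero are allowed and any earlier iterate may be reported.*

**Proof** See Appendix H. ■

By part (c), a nondecreasing schedule must depend on the horizon in order to attain the rate of Theorem 3.

## 5. Worst-Case Training Sets

Both constructions have $p=1$. Put $m_0:=\min\{1,\kappa/3\}/d$.

### 5.1 Test Case 1: A Slow Offset

A *group* consists of $d_j$ copies, at each node $j$, of the three examples

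$$(\tfrac12,+1),\qquad(\tfrac12,+1),\qquad(1,-1).$$

Their contributions to the weight update cancel until the offset reaches the margin. The optimal weight is nevertheless nonzero.

**Proposition 2** *(a) Theorem 4(a) holds.*

*(b) If all $\eta_\tau\ge\eta$ and $T$ is an integer with $1\le T<t$, then $E(t,\delta)\gtrsim\min\{1,\delta T,\eta/T\}$. This holds even with restarts from zero and delayed reports.*

**Proof** See Appendix F. ■

### 5.2 Test Case 2: Slow Multipliers

Take positive integers $N,k$ with $2k\le Nd_2$ and $k\le Nd_1$. Set $C:=m_0/N$ and $\theta:=k/(Nd_1)$. Node $j$ holds $2Nd_j$ positive and $Nd_j$ negative examples. They lie at $x=\theta$ for node 1 and at $x=0$ for all other nodes.

There are three instances, indexed by $\ell=0,1,2$. In instance $\ell$, at time $\tau$, exactly $\ell k_\tau$ negative examples of node 2 have been moved to $x=-1$, where $0\le k_\tau\le k$.

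The margin constraints of different nodes are nearly parallel, a known cause of slow convergence for splitting methods (Bauschke et al., 2014). Here the iterates stay almost affine in $\ell$ for a long time, while the optimal weight is not affine in $\ell$.

**Proposition 3** *(a) Every nondecreasing schedule has $E(t,0)\gtrsim\min\{1,(\eta_tt)^{-1/2}\}$ and $E(t,0)\gtrsim1/t$.*

*(b) For constant $\eta>0$, any integer $T\ge1$ and all sufficiently large $t$, one has $E(t,\delta)\gtrsim\min\{1,\delta T,(\eta T)^{-1/2}\}$.*

**Proof** See Appendix G. ■

## 6. Conclusions

On a fixed network and under (A1)–(A2), the best constant penalties give MoM-DSVM weight errors of order $t^{-2/3}$ in batch mode and $\delta^{2/5}$ online. A hold-and-ramp penalty improves them to $1/t$ and $\sqrt\delta$, the best orders for schedules bounded below by one.

The lower bounds concern iteration (2), not arbitrary distributed algorithms. The dependence of the constants on the graph and on $\kappa$ has not been optimized, and the kernel version of the algorithm is not covered.

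## Appendix A. Basic Identities

For $z=(v,a)$ with the blocks of $a$ summing to zero, define the seminorm

$$|z|_\eta^2:=\eta^2\langle v,Qv\rangle+\langle a,L^\dagger a\rangle,$$

where $L^\dagger$ is the pseudoinverse. The subscript is dropped when it is clear.

Suppose that $g+a+\eta Q(v-v^-)=0$ and $a-a^-=\eta Lv$. Take the inner product of the first equation with $2\eta v$, and use $\eta\langle a,v\rangle=\langle a,L^\dagger(a-a^-)\rangle$. This gives

$$|z|_\eta^2+|z-z^-|_\eta^2+2\eta\langle g,v\rangle=|z^-|_\eta^2 ,\tag{5}$$

the usual ADMM energy identity (compare He and Yuan, 2012, 2015). Since $Q+L=2D\succeq2I$, also

$$2\eta^2\|v\|^2\le|z|_\eta^2+|z-z^-|_\eta^2.\tag{6}$$

The hypotheses are linear. Hence (5)–(6) apply to differences of solutions, and separately to the weight and offset coordinates.

For the iterates, $r(t)=|\Delta z(t)|_{\eta_t}$. Because $Q\mathbf 1=2D\mathbf 1$,

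$$\langle v,Qv\rangle=2d\|\bar v\|^2+\langle\tilde v,Q\tilde v\rangle.\tag{7}$$

Connectivity, (2) and (4) then give

$$\eta_t\|\tilde v(t)\|+\eta_t\|\Delta\bar v(t)\|+\|g(t)+a(t)\|+|\mathbf 1^\top\mu(t)|\lesssim r(t).\tag{8}$$

For constant $\eta$, it follows that $\eta\|\Delta v(t)\|\lesssim r(t)+r(t-1)$.

Let $f,f'$ correspond to data sets that differ in weight at most $\zeta$. Then $f-f'$ is $K\zeta$-Lipschitz. For $g\in\partial f(v)$ and $g'\in\partial f'(v')$, (3) gives

$$\begin{aligned}\langle g-g',v-v'\rangle&\ge\|w-w'\|^2-K\zeta\|v-v'\|,\\ \|g-g'\|&\lesssim\|w-w'\|+\|\mu-\mu'\|_1.\end{aligned}\tag{9}$$

Finally, $(w^*,b^*)$ solves (1) exactly when some $\mu^*$ admissible at $v^*:=[w^*,b^*]$ satisfies

$$\mathbf 1^\top\mu^*=0,\qquad Jw^*=\sum_n\mu_n^*x_n.\tag{10}$$

Thus $\|w^*\|\le\kappa$. We can choose $|b^*|\le1+\kappa$, since the loss does not decrease as $b$ moves outward beyond that range.

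Let $g^*$ be the corresponding subgradient, $a^*:=-g^*$, and $z^*:=(v^*,a^*)$. These are $O(1)$, and the blocks of $a^*$ sum to zero. For every consensus vector $u$, identity (5) applies to $z(t)-(u,a^*)$ with input $g(t)-g^*$. In stacked expressions, $w^*$ is repeated at each node.

## Appendix B. Proofs of Lemmas 1 and 2

**Lemma 1.** For either label, $s_n(v)>s_n(v')$ implies $\mu_n\le\mu_n'$. The hypothesis gives this for every common example. The remaining multipliers have total absolute value at most $J\zeta$, and the claim follows.

**Lemma 2(a).** Scale so that $\|h(\tau)\|\le1$ up to the time considered. At step $t$, write $\eta=\eta_t$ and $m:=\min\{\eta,1/\eta\}$, and put

$$W_t:=\frac{|z(t)|_\eta^2}{\max\{1,\eta\}^2},\qquad U_t:=\frac{|z(t-1)|_\eta^2}{\max\{1,\eta\}^2}.$$

By (5), $|z|^2+r^2+\eta\|w\|^2\le|z^-|^2+\eta$. Since $a=-w-h-\eta Q\Delta w$, we have $m|z|^2\lesssim\eta\|w\|^2+r^2+\eta$. Therefore $(1+cm)W_t\le U_t+2m$, and so $W_t\le\max\{U_t,2/c\}$.

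The equation $(I+2\eta D)w(t)=\eta Qw(t-1)-a(t-1)-h(t)$ gives $\|w(t)\|^2\lesssim1+U_t$. As the schedule is nondecreasing,

$$U_{t+1}\le W_t+K\epsilon_t(1+U_t),\qquad\epsilon_t:=\min\{1,\eta_{t+1}\}^2-\min\{1,\eta_t\}^2 .$$

Now $U_1=0$ and $\sum_t\epsilon_t\le1$. Hence $U_t\lesssim1$ and $\|w(t)\|\lesssim1$.

**Lemma 2(b).** Part (a) and (3) give $\|w\|+\|g\|\lesssim1$. By (4), $\eta\|\Delta\bar v\|\lesssim1$. The pair $\tilde z:=(\tilde v,a)$ therefore obeys (2) with the bounded input $g+\eta Q[\Delta\bar v]$.

Put $\tilde r:=|\Delta\tilde z|$. Then $\eta\|\tilde v\|\lesssim\tilde r$ and $\|a\|\lesssim1+\tilde r$. Identity (5) gives

$$|\tilde z|^2+\tilde r^2/2\le|\tilde z^-|^2+K.$$

Since $|\tilde z|^2\lesssim1+\tilde r^2$, it follows that $(1+c)|\tilde z|^2\le|\tilde z^-|^2+K$. Thus $|\tilde z|$ and $\tilde r$ are $O(1)$, and so are $\|\tilde v\|$, $\|a\|$ and $r$.

Every score now differs from $\bar b$ by at most a constant $K_0$. If $\bar b(t)>K_0+1$, all $\mu_n(t)\le0$, so $\bar b(t)\le\bar b(t-1)$ by (4). Induction and symmetry give $|\bar b(t)|\le K_0+1$.

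## Appendix C. Proof of Lemma 3

The term $\tau=t_0$ is $O(\hat r^2)$. For $t_0<\tau\le t$, put $\rho_\tau:=\rho(\Delta v(\tau))$ and $\beta_\tau:=\Delta\bar b(\tau)$, so that $\|\Delta v(\tau)\|\lesssim\rho_\tau+|\beta_\tau|$.

Apply (5) to $\Delta z(\tau)$, with input $\Delta g(\tau)$. Its second term is at least $\eta^2\langle\Delta v,L\Delta v\rangle$. Using (9), $\eta\ge1$ and $\eta\|\Delta v\|\lesssim\hat r$, we get

$$r(\tau)^2+c\eta\rho_\tau^2\le r(\tau-1)^2+K\delta\hat r.\tag{11}$$

Hence $\eta\sum_\tau\rho_\tau^2\lesssim\hat r^2+\zeta\hat r$. Define

$$\rho_\tau^*:=\max_{t_0\le i<\tau}\frac{\rho_{i+1}+\dots+\rho_\tau}{\tau-i}.$$

The maximal theorem for nonnegative sequences (Hardy and Littlewood, 1930) bounds $\sum_\tau(\rho_\tau^*)^2$ by an absolute constant times $\sum_\tau\rho_\tau^2$.

It remains to bound $\eta\sum_\tau\beta_\tau^2$. Consider an index with $\beta_\tau>0$; negative values are symmetric.

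Suppose first that $\beta_i\ge\beta_\tau/2$ for all $t_0<i\le\tau$. Then $(\tau-t_0)\beta_\tau\le4\hat M$. Also $\eta\beta_\tau\lesssim\hat r$. Such indices contribute at most

$$K\sum_{k\ge1}\min\{\hat r^2/\eta,\ \eta\hat M^2/k^2\}\lesssim\hat r\hat M .$$

Otherwise, let $i\in(t_0,\tau)$ be the last index with $\beta_i<\beta_\tau/2$. Then

$$(\tau-i)\beta_\tau/2\le\bar b(\tau)-\bar b(i)\le2\hat M .$$

If $\bar b(\tau)-\bar b(i)\le\rho_{i+1}+\dots+\rho_\tau$, then $\beta_\tau\le2\rho_\tau^*$. If not, Lemma 1 applies to $v(\tau)$ and $v(i)$. With (4), it gives

$$d\eta\beta_\tau\le\mathbf 1^\top\mu(\tau)-\mathbf 1^\top\mu(i)\le2J\delta(\tau-i)\le8J\delta\hat M/\beta_\tau ,$$

so $\eta\beta_\tau^2\lesssim\delta\hat M$. Summing over the three cases proves the lemma.

## Appendix D. Proof of Proposition 1

Fix $t$, and take $z^*$ for the data at time $t$. Define

$$\begin{aligned}e(\tau)&:=\|w(\tau)-w^*\|,\qquad M(\tau):=\|v(\tau)-v^*\|,\\ P(\tau)&:=\langle g(\tau)-g^*,v(\tau)-v^*\rangle,\\ \Psi(\tau)&:=f_\tau(v^*)-f_\tau(v(\tau))-\langle a(\tau),v(\tau)\rangle .\end{aligned}$$

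Use the notation of Lemma 3 on a window $[t_0,t]$, with $u=v^*$.

**Step 1: The Lagrangian gap.** We have $\langle a,v^*\rangle=0$, and $f_\tau$ is strongly convex in $w$. With (8), at every time in the window,

$$\tfrac12e^2-KrM\le\Psi\le\langle a^*-a,v-v^*\rangle+K\zeta M\le P+K(r+\zeta)M.\tag{12}$$

For $\tau>t_0$, convexity of $f_{\tau-1}$ and (2) give

$$\begin{aligned}\Delta\Psi(\tau)&\le K\delta M(\tau)-\langle g(\tau-1)+a(\tau-1),\Delta v(\tau)\rangle-\langle\Delta a(\tau),v(\tau)\rangle\\&=K\delta M(\tau)+\eta\langle Q\Delta v(\tau-1),\Delta v(\tau)\rangle-\eta\langle v(\tau),Lv(\tau)\rangle .\end{aligned}$$

Sum this inequality and apply Lemma 3. For $t_0\le\tau\le t$,

$$\Psi(\tau)+\frac1\eta\sum_{t_0<i\le\tau}r(i)^2\le\Psi(t_0)+K(\hat r+\zeta)(\hat r+\hat M).\tag{13}$$

**Step 2: The residual.** We show that

$$r(t)\lesssim\phi(t):=\eta/t+\sqrt{\delta\eta}.\tag{14}$$

If $\phi(t)\ge1/8$, this follows from Lemma 2(b). Otherwise take

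$$T:=\big\lfloor\min\{t/4,\sqrt{\eta/\delta}\}\big\rfloor\ge2,\qquad t_0:=t-T,\qquad\zeta:=\delta T,$$

with the convention $1/0=\infty$.

Since $\langle a^*-a,v-v^*\rangle=\langle a^*-a,\tilde v\rangle$, Lemma 2(b), (8) and (12) give $|\Psi|\lesssim\hat r+\zeta$. By (13), some $i\in(t_0,t]$ has $r(i)^2\lesssim(\eta/T)(\hat r+\zeta)$. By (11), $r(t)^2\le r(i)^2+K\zeta\hat r$. As $\eta/T+\zeta\lesssim\phi(t)$,

$$r(t)^2\lesssim\phi(t)\big(\hat r+\phi(t)\big).$$

Let $\Lambda_t:=\max_{1\le\tau\le t}r(\tau)/\phi(\tau)$. Since $t_0-1\ge t/2$, we have $\hat r\le2\Lambda_t\phi(t)$. Thus $(r(t)/\phi(t))^2\lesssim\Lambda_t+1$ for every $t$. Taking maxima gives $\Lambda_t^2\lesssim\Lambda_t+1$, which proves (14).

**Step 3: The error.** For any integer $1\le T\le t/4$, we show that

$$e(t)\lesssim H:=\eta/T+(\eta T)^{-1/2}+\delta T.\tag{15}$$

By Lemma 2(b), we may assume $H\le1$. Put $\zeta:=2\delta T$. By (14), $r\lesssim H$ on $[t-2T-1,t]$.

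Call $\tau\in[t-2T,t]$ *far* if $|\bar b(\tau)-b^*|>\rho(v(\tau)-v^*)$, and *near* otherwise. At a near time, (8) gives $M\lesssim e+H$.

At a far time, Lemma 1, (8) and (10) give $\|\mu-\mu^*\|_1\lesssim H$. Subtracting (10) from (4) gives $\|\sum_j(w_j-w^*)\|\lesssim H$. Since $\|\tilde v\|\lesssim H$, we get $e\lesssim H$, and then $P\lesssim HM$ by (9).

If $t$ is far, (15) follows. Suppose that $t$ is near. We find $t_0\in[t-2T,t]$ such that

$$P(t_0)\lesssim H^2\qquad\text{and}\qquad M\lesssim e+H\ \text{ on }[t_0,t].\tag{16}$$

If a far time exists, let $t_0$ be the last one. Then $e(t_0)\lesssim H$, the time $t_0+1$ is near, and $\|\Delta v(t_0+1)\|\lesssim H$. Hence $M(t_0)\lesssim H$, and (16) holds.

Suppose instead that all times are near. For $t-2T\le i\le t-T$, summing (5) for $z-z^*$ gives

$$2\eta\sum_{i<\tau\le i+T}P(\tau)\le|z(i)-z^*|^2\lesssim\eta^2M(i)^2+1 .$$

So some $\tau\in(i,i+T]$ has $P(\tau)\lesssim HM(i)^2+H^2$. Taking $i=t-2T$ gives a time $t_1\le t-T$ with $P(t_1)\lesssim H$. By (9) and nearness, $M(t_1)^2\lesssim H$. Taking $i=t_1$ then gives a time $t_0$ that satisfies (16).

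Now (12), (13) and (16) give $e(\tau)^2\lesssim H^2+H\hat M$ on $[t_0,t]$. Therefore $\hat M^2\lesssim H^2+H\hat M$, which proves (15).

For $t\ge4$, the proposition follows from (15) with

$$T=\Big\lfloor\min\big\{t/4,\ \max\{\sqrt{\eta/\delta},(\eta\delta^2)^{-1/3}\}\big\}\Big\rfloor .$$

Lemma 2(b) covers $t<4$ and supplies the bound $O(1)$.

## Appendix E. Proof of Theorem 3

Number the iterations of the last completed run $1,\dots,2T$, and take $z^*$ for the data at the reporting time. Call these the *frozen* data. They differ from each data set of the run in weight at most $4\delta T$.

Let $\sigma:=K_1(1/T+\delta T)$, where $K_1\ge1$ is a large constant. Until the last line, the other constants do not depend on $K_1$ or $\nu$. By Lemma 2(a), we may assume $\sigma\le1$.

In this appendix, $\mu(\tau)$ is admissible at $v(\tau)$ for the frozen data and agrees with the actual multipliers on common examples. Its subgradient $g^\circ(\tau)$ satisfies

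$$\|g-g^\circ\|\lesssim\sigma/K_1,\qquad|\mathbf 1^\top\mu|+\|g^\circ+a\|\lesssim r+\sigma.\tag{17}$$

**Step 1: An interval of acceptable offsets.** For $B>0$, let $I_B$ be the set of $b$ for which some $\mu$ admissible at $[w^*,b]$ has $|\mathbf 1^\top\mu|\le B$. The numbers $-\mathbf 1^\top\mu$ are the subgradients of a convex function of $b$. Hence $I_B$ is a closed interval containing $b^*$, and $I_{J\kappa}=\mathbb R$.

Fix $B$ as the smallest of $\sigma,2\sigma,4\sigma,\dots$ for which $I_B$ has length at least $2\sigma$. Then $\sigma\le B\lesssim1$. At time $\tau$, put

$$e:=\|w-w^*\|,\qquad \omega:=e+r/\eta_\tau,\qquad \xi:=\operatorname{dist}(\bar b,I_\sigma).$$

Let $R(\tau)$ and $R_-(\tau)$ be the distances of $z(\tau)$ and $z(\tau-1)$, both in $|\cdot|_{\eta_\tau}$, from the set

$$\{([w^*,b],a^*):b\in I_\sigma\}.$$

By (7), each distance is attained by projecting the corresponding $\bar b$ onto $I_\sigma$.

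Let $b^u$ be the projection of $\bar b(\tau-1)$, and put $u:=[w^*,b^u]$. Choose $\mu^u$ admissible at $u$ with $|\mathbf 1^\top\mu^u|\le\sigma$. If $\bar b(\tau-1)\notin I_\sigma$, then $b^u$ is an endpoint, and we choose

$$\mathbf 1^\top\mu^u=-\sigma\operatorname{sign}\big(\bar b(\tau-1)-b^u\big).$$

We can also ensure $\|\mu^u-\mu^*\|_1\le\sigma$. For $b^u\ne b^*$ this follows from Lemma 1. For $b^u=b^*$, move the entries of $\mu^*$ in a common direction within their admissible intervals until the required sum is reached.

Let $g^u$ be the subgradient given by $\mu^u$. Then $\langle g^\circ-g^u,v-u\rangle=e^2+\Pi$, where

$$\Pi:=\sum_n(\mu_n^u-\mu_n)\big(s_n(v)-s_n(u)\big)$$

is a sum of nonnegative terms.

By (8), $v(\tau)-u$ differs from $[0,\bar b(\tau-1)-b^u]$ by $O(\omega)$, and $|\Delta\xi|\lesssim\omega$. Hence $\langle g^u-g^*,v-u\rangle\ge\sigma\xi-K\sigma\omega$. For $K_1$ large, (17) now yields

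$$\langle g-g^*,v-u\rangle\ge e^2+\Pi+\sigma\xi/2-K\sigma\omega .$$

Insert this in (5), and use Young's inequality and $\eta_\tau\ge1$:

$$R(\tau)^2+\tfrac12r^2+\eta_\tau(e^2+\Pi+\sigma\xi)\le R_-(\tau)^2+K\eta_\tau\sigma^2.\tag{18}$$

**Step 2: The holding phase.** Here $\eta_\tau=1$ and $R_-(\tau)=R(\tau-1)$, with $R(0)$ measured in $|\cdot|_1$. One of $b^u\pm\sigma$ lies in $I_B$. Suppose it is $b^u+\sigma$; the other case is symmetric. Choose $\mu'$ admissible there with $|\mathbf 1^\top\mu'|\le B$. Lemma 1 gives $\|\mu'-\mu^u\|_1\le2B$.

We have $\mu_n'\le\mu_n^u$ for all $n$. Moreover, $\mu_n<\mu_n'$ forces $s_n(v)\ge s_n(u)+\sigma$. Thus $\Pi\ge\sigma\sum_n(\mu_n'-\mu_n)_+$, and

$$\|\mu-\mu'\|_1=2\sum_n(\mu_n'-\mu_n)_++\mathbf 1^\top(\mu-\mu')\lesssim\Pi/\sigma+r+B .$$

By (9) and (17), $\|a-a^*\|\lesssim e+r+\Pi/\sigma+B$. Consequently

$$\sigma R\lesssim e^2+r^2+\Pi+\sigma\xi+\sigma B,$$

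and (18) gives $R(\tau)^2+c\sigma R(\tau)\le R(\tau-1)^2+K\sigma B$. With new constants, this implies

$$R(\tau)\le\max\{KB,\ R(\tau-1)-c\sigma\}.$$

Since $R(0)\lesssim1$ and $\sigma T\ge K_1$, a large enough $K_1$ gives $R(T)\lesssim B$.

**Step 3: The ramp.** For a large constant $K_2$, put $\xi_+:=(\xi-K_2(\omega+\sigma))_+$. We claim that

$$\Pi+\sigma\xi\ge B\xi_+/2.\tag{19}$$

This is clear if $B=\sigma$ or $\xi_+=0$. Otherwise $I_{B/2}$ contains $I_\sigma$ and has length less than $2\sigma$. Suppose that $\bar b$ lies to the right of $I_\sigma$; the other case is symmetric.

The point $b':=\max I_\sigma+2\sigma$ lies to the right of $I_{B/2}$, and $\bar b-b'>\rho(v-u)$. Lemma 1, applied to $v$ and $[w^*,b']$, gives $\mathbf 1^\top\mu<-B/2$. Also, every score at $v$ exceeds the corresponding score at $u$ by at least $\xi_+$. Hence $\Pi\ge(B/2-\sigma)\xi_+$, which proves (19).

Write $X_\tau:=R_-(\tau+1)^2$. By (18) and (19),

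$$R(\tau)^2+\tfrac14r^2+c\eta_\tau(\omega^2+B\xi_+)\le X_{\tau-1}+K_3\eta_\tau\sigma^2\tag{20}$$

for a constant $K_3$. By (7), raising the penalty costs

$$X_\tau-R(\tau)^2\lesssim\nu\eta_\tau(\omega^2+\xi^2).\tag{21}$$

Since $X_T\le4R(T)^2$, we can choose a constant $K_4\ge K_3+1$ with $X_T\le K_4B^2$. We prove by induction that

$$X_\tau\le K_4\Big(B^2+\sigma^2\sum_{T<i\le\tau}\eta_i\Big),\qquad T\le\tau<2T.$$

Assume this bound at $\tau-1$. Since $\sum_{T<i\le\tau}\eta_i\le\eta_\tau^2/\nu$, (20) gives

$$R(\tau)^2+r(\tau)^2\lesssim B^2+\sigma^2\eta_\tau^2/\nu.\tag{22}$$

Thus $\xi\le R(\tau)/\eta_\tau\lesssim B/\sqrt\nu$, and so $\xi^2\lesssim B\xi_+/\sqrt\nu+\omega^2+\sigma^2$. The right side of (21) is therefore at most

$$K\sqrt\nu\,\eta_\tau(\omega^2+B\xi_+ +\sigma^2).$$

For a small enough constant $\nu$, adding (20) and (21) gives $X_\tau\le X_{\tau-1}+(K_3+1)\eta_\tau\sigma^2$. This completes the induction.

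In particular, (22) holds at $\tau=2T$. By (7) and (8),

$$e(2T)\lesssim\frac{R(2T)+r(2T)}{\eta_{2T}}\lesssim\frac1{\nu T}+\frac\sigma{\sqrt\nu}\lesssim\frac1T+\delta T .$$

## Appendix F. Proof of Proposition 2

Suppose that $k_\tau$ groups are present at time $\tau$. Substituting $\mu_n=JCy_n$ in (2)–(3) shows that

$$w_j(\tau)=0,\qquad a(\tau)=0,\qquad b_j(\tau)=\frac{JC}2\sum_{i\le\tau}\frac{k_i}{\eta_i},$$

as long as the last expression is at most one. A restart only removes terms from the sum.

If $Ck_t\le m_0$, the data at time $t$ satisfy (A1), and

$$w^*(t)=-dCk_t/2,\qquad b^*=1-w^*(t)/2.$$

To verify this, use (10) with $\mu_n^*=JC/2$ on the positive examples and $\mu_n^*=-JC$ on the negative ones. Every iterate up to time $t$ is then at distance $dCk_t/2$ from $w^*(t)$.

For (a), take $k_\tau=1$ and

$$C=\min\Big\{m_0,\ \frac{2}{J\sum_{\tau\le t}1/\eta_\tau}\Big\}.$$

For (b), keep the training sets empty through time $t-T$, and then insert one group per iteration. Take

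$$C=\min\Big\{\frac{m_0}T,\ \frac\delta{3d},\ \frac{2\eta}{JT^2}\Big\}.$$

Then (A1)–(A2) hold, the offset stays at most one, and the error is $dCT/2$.

## Appendix G. Proof of Proposition 3

**Step 1: The optimal weights.** When $k_\tau=k$, the optimal weights of the three instances are

$$0,\qquad0,\qquad Ck=m_0d_1\theta,$$

each with offset one.

To check (10), give every negative example the multiplier $-JC$. Give the positive examples at node 1 the total multiplier $JCNd_1$ if $\ell=0$, and zero otherwise. The other positive examples lie on the margin. They can supply the rest of the required total $JCNd$, because $d\le2(d-d_1)$.

The second difference of the optimal weights in $\ell$ is thus $m_0d_1\theta$.

**Step 2: The iterates.** Let $w'':=w^{(0)}-2w^{(1)}+w^{(2)}$. We claim that, for a nondecreasing schedule and all sufficiently small $\varepsilon>0$,

$$\theta\le\varepsilon\ \text{ and }\ \eta_T\theta^2T\le\varepsilon\quad\Longrightarrow\quad\|w''(T)\|\lesssim\varepsilon\theta,\tag{23}$$

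with an implied constant independent of $\varepsilon$.

For the moment, replace the loss of each negative example by the linear function $1+s_n$. Let $S_j$ be the common score of the positive examples at node $j$. The offset component of $g_j$ is then

$$\gamma_j\in Jm_0d_j\operatorname{sgn}(S_j-1),\qquad\operatorname{sgn}(0):=[-1,1].$$

The weight component is $w_j+h_j$, where $h_1=\theta\gamma_1$, $h_2=-JC\ell k_\tau$, and $h_j=0$ otherwise. So $\|h\|\lesssim\theta$, and Lemma 2(a) gives $\|w\|\lesssim\theta$.

Compare the offsets with the consensus trajectory

$$b^0(\tau):=\min\Big\{1,\frac{Jm_0}2\sum_{i\le\tau}\frac1{\eta_i}\Big\}.$$

It obeys (2) with zero multiplier and input

$$\gamma_j^0:=-2\eta_\tau d_j\Delta b^0\in Jm_0d_j\operatorname{sgn}(b^0-1).$$

Since $|S_j-b_j|\lesssim\theta^2$, monotonicity of $\operatorname{sgn}$ gives

$$\langle\gamma-\gamma^0,b-b^0\mathbf 1\rangle\ge-K\theta^2\|\gamma-\gamma^0\|.$$

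Let $z'$ be the difference of the two offset trajectories, including their multipliers. Put $Y_0:=0$ and

$$Y_\tau^2:=\eta_\tau^{-2}\big(|z'(\tau)|_{\eta_\tau}^2+|\Delta z'(\tau)|_{\eta_\tau}^2\big).$$

By (2), $\|\gamma-\gamma^0\|\lesssim\eta_\tau Y_\tau$. The quantity $|z'|_\eta/\eta$ is nonincreasing in $\eta$, so (5) gives $Y_\tau^2\le Y_{\tau-1}^2+K\theta^2Y_\tau$. Hence $Y_\tau\le Y_{\tau-1}+K\theta^2$. Using (6), for $\tau\le T$,

$$\|\gamma-\gamma^0\|\lesssim\eta_\tau\theta^2\tau\le\varepsilon,\qquad\|b-b^0\mathbf 1\|\lesssim\theta^2\tau.\tag{24}$$

We now check that the replacement of the loss has no effect up to time $T$.

- If $\gamma^0(\tau)=0$, then (24) gives $|\gamma_j|<Jm_0d_j$. So $S_j=1$ at every node.
- If $\gamma^0(\tau)\ne0$, then $b^0(\tau-1)<1$, so $\tau\lesssim1+\eta_\tau$. Then (24) gives $b_j\ge-K\varepsilon$.

In both cases every negative example has score greater than $-1$. The modified trajectory therefore solves the original recursion and, by uniqueness, is the true trajectory.

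Finally, $w''$ obeys the linear recursion of Lemma 2(a). The terms $h_2$ cancel in the second difference. Since $\gamma^0$ is the same for all three instances, (24) bounds the remaining input by $K\varepsilon\theta$. This proves (23).

Fix a small enough constant $\varepsilon$. By Step 1, whenever $k_t=k$ and $|\bar w''(t)|\lesssim\varepsilon\theta$, one of the three instances has error at least $c\theta$ at time $t$.

**Step 3: Batch bounds.** Take $k_\tau=k=1$. For the first bound, let $N$ be the smallest integer for which $\theta\le\varepsilon\min\{1,(\eta_tt)^{-1/2}\}$, and apply (23) with $T=t$.

For the second, let $N$ be the smallest integer for which $\theta\le\varepsilon/t$. Let $T\le t$ be the last time with $\eta_T\le t/\varepsilon$, or $T=0$ if there is none. Then $|\bar w''(T)|\lesssim\varepsilon\theta$.

In the original recursion, (3) gives $\|h\|\lesssim\theta$ at all times, and so $\|w\|\lesssim\theta$. For $T<\tau\le t$, (4) then gives $|\Delta\bar w|\lesssim\theta/\eta_\tau\le\varepsilon\theta/t$ in each instance. Hence $|\bar w''(t)|\lesssim\varepsilon\theta$, and the error is at least $c/t$.

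**Step 4: Online bound.** Take $k=T$. Let $N$ be the smallest integer for which $6C\le\delta$, $\theta\le\varepsilon$ and $\eta\theta^2T\le\varepsilon$. Then

$$\theta\asymp\min\{1,\delta T,(\eta T)^{-1/2}\}.$$

Begin with all examples at $x=0$. The state has $w=0$, $a=0$ and offset $b^0$, which reaches one in finite time.

Next move the examples of node 1 to $x=\theta$, two positive and one negative per iteration. The state remains fixed, because each such triple admits the multipliers $(JC/2,JC/2,-JC)$, whose contributions cancel. For large $t$, this preparation ends before time $t-T$.

Restart the clock at $t-T$ and take $k_\tau=\tau$. At most six insertions and deletions occur per iteration, so (A2) holds. Step 2 applies with $b^0\equiv1$ and gives error at least $c\theta$ at time $t$.

## Appendix H. Proofs of Theorems 1, 2 and 4, and of Remark 2

**Theorem 1.** Combine Propositions 1, 2(a) and 3(a). The two terms balance at $\eta=t^{1/3}$.

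**Theorem 2.** The upper bound is Proposition 1 for large $t$.

For $\eta\ge1$, Proposition 2(b) with $T=\lceil\sqrt{\eta/\delta}\rceil$ gives a lower bound of order $\min\{1,\sqrt{\delta\eta}\}$. For $\eta<1$, this term is dominated by $(\delta/\eta)^{1/3}$.

If $\eta\delta^2\le1$, Proposition 3(b) with $T=\lceil(\eta\delta^2)^{-1/3}\rceil$ gives a lower bound of order $\min\{1,(\delta/\eta)^{1/3}\}$. If $\eta\delta^2>1$, the first lower bound is already of order one.

**Theorem 4.** Part (a) is Proposition 2(a). Part (b) follows from (a) and Proposition 3(a). Part (d) is Proposition 2(b) with $\eta=1$ and $T=\lceil\delta^{-1/2}\rceil$.

For (c), suppose that $E(t,0)\le\varepsilon t^{-2/3}$ for all large $t$. Proposition 3(a) forces $\eta_t\gtrsim t^{1/3}/\varepsilon^2$ for large $t$. Hence $\sum_{\tau\le t}1/\eta_\tau\lesssim\varepsilon^2t^{2/3}$ for large $t$. Part (a) then gives $\varepsilon^3\gtrsim1$.

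**Remark 2.** With a regularized offset, Lemma 2(a) applies to all coordinates, and the proof of Lemma 2(b) gives $\|a\|\lesssim1$. Let $z^*$ be a saddle point of the modified problem. Then

$$|z-z^*|^2\lesssim\eta^2\|v-v^*\|^2+1,\qquad\langle g-g^*,v-v^*\rangle\ge\|v-v^*\|^2 .$$

Identity (5) gives $(1+c/\eta)|z(t)-z^*|^2\le|z(t-1)-z^*|^2+K/\eta$. Iterating from $|z^*|\lesssim\eta$ and using (5)–(6) gives the stated bound.
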